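# Causal Rate-Constrained Sampling of the Wiener Process Is Successively Refinable Exactly at Square Rate Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder watches a Wiener process and describes it in real time with two streams of codewords, each codeword at least one bit long. One decoder receives only the base stream, at $R_1$ bits per second. Another receives both streams, at a total of $R_2$ bits per second. There is no delay, and arrival times are free. Guo and Kostina showed that the least long-term mean-square error for a single decoder at rate $R$ is $\frac1{6R}$. We ask when both decoders can attain this value at once, and prove that they can if and only if $\rho=R_2/R_1$ is the square of an integer. We also determine, up to absolute constants, all achievable pairs $(\epsilon_1,\epsilon_2)$ of relative excess errors. For $\rho\ge2$, the boundary of this region is $\epsilon_1+\sqrt{\epsilon_2}\asymp \mathrm{dist}(\sqrt\rho,\mathbb Z)/\rho$. For $1\le\rho\le2$, it is $\epsilon_1+\epsilon_2\asymp\rho-1$. When $\rho\ge 2$ and the base layer is kept optimal, a 1-bit code with slightly asymmetric thresholds reduces the loss to the order of the square of the time-sharing loss. The converse allows arbitrary decoders, including those that draw inferences from silence. It rests on a stability theorem: the excess cost of a sampling rule controls the mean-square distance of its innovation from the two optimal thresholds.

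**Index Terms:** successive refinement, causal lossy source coding, event-triggered sampling, rearrangement.

## I. Introduction

### A. System Model

A standard Wiener process $\{W_t\}_{t=0}^T$ is observed causally by an encoder, which emits binary codewords at stopping times of its choice. Each codeword goes into either a *base stream* or a *refinement stream*, and is delivered at once and without error. Decoder 1 listens to the base stream, and decoder 2 listens to both (Fig. 1).

```
                       base stream
          ┌─────────┐ ──────────────┬────► decoder 1
  W_t ──► │ encoder │               └────► ┐
          └─────────┘ ───────────────────► ┘ decoder 2
                     refinement stream
```
*Fig. 1. System model.*

Decoder $j\in\{1,2\}$ receives $B_j$ bits during $[0,T]$ and maintains a real-time estimate $\hat W^{(j)}_t$. Its rate is constrained by
$$\limsup_{T\to\infty}\frac1T\,\mathbb E[B_j]\le R_j,\qquad 0<R_1\le R_2, \tag{1}$$
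and its mean-square error (MSE) by
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\big(W_t-\hat W^{(j)}_t\big)^2dt\le d_j. \tag{2}$$

For a single decoder at rate $R$, Guo and Kostina [1] proved that the least MSE is $\frac1{6R}$. It is attained by their sign-of-innovation (SOI) code, which sends one sign bit whenever $W$ has moved by $1/\sqrt R$ since the last sample. Our question is whether an optimal stream can be upgraded to an optimal stream of higher rate just by adding bits, and how much is lost when it cannot.

### B. Literature Review

Åström and Bernhardsson [3] showed that threshold sampling of the Wiener process outperforms periodic sampling. Optimal stopping formulations under constraints on the number or frequency of samples were solved by Rabi et al. [4], by Nar and Başar [5], and, with random delay, by Sun et al. [6]. Guo and Kostina introduced the bit-rate constraint in [1] and treated a class of continuous Markov processes in [2]. Liyanaarachchi et al. [7] studied threshold codes whose delay grows with the codeword length. All these works have one decoder.

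Under event-triggered sampling, the absence of a transmission carries information. Rearrangement arguments showing that this information does not improve on symmetric policies appear in Hajek et al. [8] and Lipsa and Martins [9] in discrete time, and in [2] in continuous time. They identify an optimal policy, but do not say how close a nearly optimal policy must be to it. For asymmetric policies, silence can matter a great deal. Luo et al. [10] study a sampler that keeps only the record values among the threshold samples, and find that using silence removes about 82% of its asymptotic MSE.

Successive refinement of block codes originates with Koshelev [11] and Equitz and Cover [12]. A memoryless Gaussian source under squared error is refinable at every pair of rates [12]. Rimoldi [13] found the rate region for discrete memoryless sources, and Lastras and Berger [14] bounded the loss due to layering under squared error. Maor and Merhav [15] considered causal side information at the decoders, and Fuglsig and Østergaard [16] considered zero-delay multiple descriptions of Gauss–Markov sources. In these models the encoder does not choose the transmission times. We are not aware of earlier work on successive refinement when it does.

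### C. Contribution

We prove that both decoders can be optimal if and only if $R_2/R_1\in\{1,4,9,16,\dots\}$. Sufficiency is simple. It uses the nesting of random walks embedded in a Wiener process, a device that goes back at least to Knight [17]. Necessity has to exclude every use of timing and silence, including by sequences of codes that are optimal only in the limit.

For every ratio $R_2/R_1$, we then determine the region of achievable relative losses up to absolute constants. We do not optimize these constants. The region is not symmetric in the two layers: for ratios of at least 2, placing the whole loss on the refinement layer squares its order. The code that achieves this shifts its sampling lattice gradually while keeping the mean sampling interval fixed.

The main tool for the converse is a quantitative form of the optimality theorem of [1], valid for every decoder. It bounds the mean-square distance of the innovation from the optimal thresholds by a constant times the excess cost.

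### D. Paper organization

Section II defines layered codes and the loss region. Section III states the main results, and Section IV proves them, with three lemmas deferred to the Appendix. Section V treats more than two layers.

### E. Notations

We write $\|x\|$ for the distance from $x$ to the nearest integer, $x_+=\max\{x,0\}$, and $\langle f,p\rangle=\int f\,dp$. The letters $c$ and $C$, and the constants implied by $O(\cdot)$ and $\asymp$, are positive absolute constants that may change from line to line.

## II. Layered causal codes

### A. Encoding and decoding policies

Let $\{\mathcal F_t\}$ be the right-continuous filtration generated by $W$ and by any independent randomness used by the code. Everyone knows that $W_0=0$.

**Definition 1** (Two-layer causal code). A *stream* is a nondecreasing sequence of stopping times $\tau_i$, finitely many of which lie in $[0,T]$, together with $\mathcal F_{\tau_i}$-measurable binary codewords of length at least one. A *two-layer causal code* consists of a base stream, a refinement stream and two decoders. The estimate $\hat W_t^{(j)}$ is a measurable function of $t$, of any shared randomness, and of the codewords, time stamps and stream labels that decoder $j$ has received up to time $t$.

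An estimate may change between arrivals. In particular, the definition includes the conditional expectation given the received data and the fact that nothing further has arrived.

### B. Loss region

**Definition 2** (Loss region). A pair $(\epsilon_1,\epsilon_2)\in[0,\infty)^2$ is *achievable* at $(R_1,R_2)$ if there are two-layer causal codes, one for each horizon $T$, that satisfy (1) and (2) with
$$d_j=\frac{1+\epsilon_j}{6R_j},\qquad j=1,2.$$
The process is *successively refinable* at $(R_1,R_2)$ if $(0,0)$ is achievable.

By Brownian scaling, the set of achievable pairs depends only on $\rho=R_2/R_1$. We denote it by $\mathcal A(\rho)$. In the proofs we normalize
$$R_2=1,\qquad R_1=1/\rho,\qquad a=\sqrt\rho,\qquad \eta=\|a\|.$$
The two optimal single-layer thresholds are then $a$ and $1$.

### C. Threshold codes

Let $\tau$ be the exit time of $W$ from $(-\alpha,\beta)$. Optional stopping gives the standard formulas
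$$\mathbb P[W_\tau=\beta]=\frac{\alpha}{\alpha+\beta},\qquad \mathbb E[\tau]=\mathbb E[W_\tau^2]=\alpha\beta,\qquad \mathbb E\int_0^\tau W_t^2dt=\frac{\alpha\beta(\alpha^2-\alpha\beta+\beta^2)}6. \tag{3}$$
Thus the SOI code with threshold $\beta$, whose decoder holds the last sample, has rate $1/\beta^2$ and MSE $\beta^2/6$.

**Proposition 1.** Let $k$ be a positive integer, and start SOI encoders with thresholds $k\beta$ and $\beta$ from a common sample. Whenever the first encoder sends a bit, the second sends the same bit at the same time.

*Proof.* Put the common sample at $0$. Until $W$ first reaches $\pm k\beta$, the fine samples lie in $\beta\mathbb Z\cap(-k\beta,k\beta)$, and $W$ stays within $\beta$ of the latest one. So when $W$ reaches $\pm k\beta$, the latest fine sample is $\pm(k-1)\beta$, and both encoders fire with the same sign. The argument then restarts. ∎

## III. Main Results

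The first theorem identifies the rates at which layering costs nothing.

**Theorem 1.** In causal coding, the Wiener process is successively refinable at $(R_1,R_2)$ if and only if $R_2/R_1$ is the square of a positive integer.

*Proof.* Section IV-D. ∎

The second theorem gives the loss at all rates.

**Theorem 2.** There are absolute constants $0<c<C$ such that the following hold for all $\epsilon_1,\epsilon_2\ge0$.

(a) If $\rho\ge2$, then
$$\epsilon_1+\sqrt{\epsilon_2}\ge C\,\frac{\|\sqrt\rho\|}{\rho}\ \Longrightarrow\ (\epsilon_1,\epsilon_2)\in\mathcal A(\rho)\ \Longrightarrow\ \epsilon_1+\sqrt{\epsilon_2}\ge c\,\frac{\|\sqrt\rho\|}{\rho}.$$

(b) If $1\le\rho\le2$, then
$$\epsilon_1+\epsilon_2\ge C(\rho-1)\ \Longrightarrow\ (\epsilon_1,\epsilon_2)\in\mathcal A(\rho)\ \Longrightarrow\ \epsilon_1+\epsilon_2\ge c(\rho-1).$$

Achievability needs only 1-bit codewords and decoders that hold the last sample. The converse remains valid if codewords are real numbers and (1) counts codewords instead of bits.

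*Proof.* Sections IV-B and IV-C. ∎

For $\rho\ge2$, keeping the refined estimate optimal costs the base layer $\epsilon_1\asymp\eta/\rho$. Keeping the base estimate optimal costs the refinement layer only $\epsilon_2\asymp(\eta/\rho)^2$. For comparison, the obvious way to keep the base layer optimal is to time-share between the fine thresholds $a/k$ and $a/(k+1)$, where $k=\lfloor a\rfloor$. That gives
$$\epsilon_2=\frac{(\rho-k^2)((k+1)^2-\rho)}{k^2(k+1)^2}\asymp\frac\eta\rho .$$

Part (b) shows that the square $\rho=1$ is exceptional. With an optimal base layer, the loss grows quadratically as $\rho$ moves away from $4,9,16,\dots$, but linearly as it moves away from $1$.

The converse relies on a statement about a single sampling interval. For a stopping time $\tau$ with $\mathbb E[\tau]<\infty$ and a measurable function $b:[0,\infty)\to\mathbb R$, define
$$J(\tau,b)=\frac16+\mathbb E\int_0^\tau\Big((W_t-b(t))^2-\frac13\Big)dt .$$
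Here $b(t)$ is the decoder's estimate after $t$ seconds of silence. The quantity $J$ is the Lagrangian excess cost of the interval at rate 1, and it vanishes for the SOI code.

**Theorem 3** (Stability). There is an absolute constant $K$ such that, for every stopping time $\tau$ with finite mean and every measurable $b$,
$$\mathbb E\big[(|W_\tau|-1)^2\big]\le K\,J(\tau,b).$$

*Proof.* Section IV-A. ∎

For $b=0$ this is easy, since Itô's formula gives $J(\tau,0)=\frac16\mathbb E[(W_\tau^2-1)^2]$ for bounded $\tau$ (cf. [6]). The difficulty is that a good choice of $b$ gains an amount of the same order. For the exit time from $(-1+u,1+u)$ and small $u$, the choice $b=0$ gives $J\sim\frac23u^2$, whereas the constant $b=\frac23u$ already gives $J\sim\frac29u^2$. Theorem 3 says that such cancellation is never complete. The example also shows that the first power of $J$ cannot be replaced by a higher one.

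## IV. Proofs of the Main Results

### A. Proof of Theorem 3

Let $S(t)=\mathbb P[\tau>t]$ and $p_t(dx)=\mathbb P[W_t\in dx,\tau>t]$. Let $m(t)$ and $\sigma^2(t)$ be the mean and variance of $W_t$ given $\tau>t$, set to zero if $S(t)=0$. The best decoder is $b=m$, so it suffices to treat
$$J=J(\tau,m)=\frac16+\int_0^\infty S(t)\Big(\sigma^2(t)-\frac13\Big)dt,$$
and we may assume $J<\infty$.

The idea is as follows. If $J$ is small, then $p_t$ is nearly symmetric about $m(t)$, and it nearly solves the heat equation near $m(t)$. A solution that is not flat cannot stay symmetric about a moving center. Hence $m$ stays near $0$, and silence is of little use.

For $t>0$ the measure $p_t$ has a density. Let $p_t^*$ be its symmetric decreasing rearrangement, and set $p_0^*=p_0$. Define
$$F(x)=\tfrac16(1-x^2)_+^2,\qquad\text{so that}\qquad \tfrac12F''(x)=\big(x^2-\tfrac13\big)\mathbf 1\{|x|<1\},$$
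and
$$\begin{aligned}
\Phi(t)&=\langle F,p_t^*\rangle,\\
v(t)&=S(t)\sigma^2(t)-\langle x^2,p_t^*\rangle,\\
w(t)&=v(t)+\big\langle (x^2-\tfrac13)\mathbf 1\{|x|>1\},p_t^*\big\rangle,\\
\mu(s,t)&=\Phi(s)-\Phi(t)+\int_s^t\langle\tfrac12F'',p_u^*\rangle\,du .
\end{aligned}$$
Let $\mathcal C$ be the class of even, compactly supported $C^1$ functions that are nonincreasing on $[0,\infty)$ and piecewise $C^2$ with bounded second derivative.

**Lemma 1.** (a) We have $v(t)\ge0$, and for every Lipschitz function $\psi$,
$$\big|\langle\psi(\cdot-m(t)),p_t\rangle-\langle\psi,p_t^*\rangle\big|\le \mathrm{Lip}(\psi)\sqrt{S(t)v(t)}.$$
(b) For $\chi\in\mathcal C$ and $0\le s\le t$,
$$\langle\chi,p_t^*\rangle\le\langle\chi,p_s^*\rangle+\int_s^t\langle\tfrac12\chi'',p_u^*\rangle\,du .$$

*Proof.* Appendix A. ∎

Since $F\in\mathcal C$, both $\mu$ and $w$ are nonnegative. So is the *local loss*
$$L(s,t)=\mu(s,t)+\int_s^tw(u)\,du=\Phi(s)-\Phi(t)+\int_s^tS\big(\sigma^2-\tfrac13\big)\,du, \tag{4}$$
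which is additive over adjacent intervals. Since $\Phi\le S/6$ and $S(t)\to0$, we have $0\le L(0,\infty)\le J$.

Let $q(t)=p_t^*(\{|x|>1\})$. Then
$$q\le\tfrac32w,\qquad \Phi\ge\tfrac4{45}(S-q). \tag{5}$$
The second bound is Chebyshev's integral inequality: $F$ and $p_t^*$ both decrease on $[0,1]$, and $F$ has average $\frac4{45}$ there.

**Lemma 2.** There are absolute constants $h,\gamma,\lambda\in(0,1)$ with the following property. Let $0\le s<t\le s+h$, let $s_0=(s-1)_+$, and put
$$E(s,t)=L(s_0,t)+w(s_0)+w(s)+w(t).$$
If $E(s,t)\le\lambda S(s_0)$, then
$$\Phi(t)\le\big(1-\gamma(t-s)\big)\Phi(s),\qquad S(s_0)\big(m(t)-m(s)\big)^2\le C\,E(s,t).$$

*Proof.* Appendix B. ∎

Set $Z(t)=\Phi(t)\min\{m(t)^2,4\}$. We claim that for all $s\ge0$,
$$Z(s+h)\le(1-\gamma^2h^2)Z(s)+C\,E(s,s+h). \tag{6}$$
If the hypothesis of Lemma 2 holds, this follows from its two conclusions, from $\Phi(s+h)\le S(s_0)$, and from
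$$\min\{m(s+h)^2,4\}\le(1+\gamma h)\min\{m(s)^2,4\}+\Big(1+\frac1{\gamma h}\Big)\big(m(s+h)-m(s)\big)^2.$$
If the hypothesis fails, then $Z(s+h)\le S(s_0)\le E(s,s+h)/\lambda$.

Since $m(0)=w(0)=0$, the same two cases with $s=0$ give
$$Z(t)\le C\,E(0,t)\le C(J+w(t)),\qquad 0<t\le h. \tag{7}$$
Each instant belongs to $[s_0,s+h]$ for a set of $s$ of length at most 2, and $\int w\le J$. Hence $\int_0^\infty E(s,s+h)\,ds\le5J$. Integrating (6) and (7) gives
$$\int_0^\infty Z\,dt\le(1-\gamma^2h^2)\int_0^\infty Z\,dt+CJ .$$
As $\int Z\le\mathbb E[\tau]<\infty$, we obtain $\int Z\le CJ$. By (5),
$$\int_0^\infty S(t)\min\{m(t)^2,4\}\,dt\le CJ. \tag{8}$$

Finally, let $H$ be the even $C^2$ function with $H(0)=\frac16$ and $\frac12H''(x)=\min\{x^2,4\}-\frac13$. It equals $\frac16(x^2-1)^2$ on $[-2,2]$, and $H(x)\ge\frac16(|x|-1)^2$ everywhere. Also,
$$\mathbb E\big[\min\{W_t^2,4\}\mid\tau>t\big]\le\sigma^2(t)+\min\{m(t)^2,4\}.$$
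Itô's formula, Fatou's lemma and (8) now give
$$\tfrac16\mathbb E[(|W_\tau|-1)^2]\le\mathbb E[H(W_\tau)]\le J+\int_0^\infty S\min\{m^2,4\}\,dt\le CJ. \qquad ∎$$

### B. Proof of Theorem 2: converse

Fix codes that achieve $(\epsilon_1,\epsilon_2)$. Let $N_j$ be the number of codewords received by decoder $j$, and let $n_j=\mathbb E[N_j+1]$.

The base time stamps cut $[0,T]$ into $N_1+1$ intervals, over which $W$ has increments $\zeta_0,\dots,\zeta_{N_1}$. The time stamps of both streams, listed with multiplicity, cut it into $N_2+1$ *steps*, with increments $\xi_0,\dots,\xi_{N_2}$. The $\zeta_i$ are sums of disjoint blocks of consecutive $\xi_l$. Put
$$Q_1=\mathbb E\sum_i(|\zeta_i|-a)^2,\qquad Q_2=\mathbb E\sum_l(|\xi_l|-1)^2,$$
and write $a_1=a$, $a_2=1$.

*Both layers are close to threshold codes.* Consider an interval of decoder $j$, and condition on the $\sigma$-field at its left endpoint. By the strong Markov property, the shifted process is a Wiener process, and the length of the interval is a bounded stopping time. The estimate on the interval is a fixed function of the elapsed time. So Theorem 3 applies, with space scaled by $a_j$ and time by $a_j^2$. Summing over the intervals gives
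$$\mathbb E\int_0^T\big(W_t-\hat W_t^{(j)}\big)^2dt-\frac{a_j^2T}3+\frac{a_j^4n_j}6\ge\frac{a_j^2}{K}Q_j .$$
By (2), this implies
$$\Big(1-\frac{a_j^2n_j}T\Big)+\frac{6Q_j}{KT}\le\epsilon_j+o(1).$$
By (1) and $N_j\le B_j$, the first bracket is at least $-o(1)$. Therefore
$$Q_j\le C\epsilon_jT+o(T),\qquad |T-a_j^2n_j|\le\epsilon_jT+o(T). \tag{9}$$
The rate constraint has entered only through the number of codewords.

*Part (a).* Let $k$ be an integer nearest to $a$. Put $\varsigma=\operatorname{sgn}(a-k)$ if $\eta\le\frac14$, and $\varsigma=0$ otherwise. For all $z\ge0$,
$$\|z\|\ge\frac\eta2+\varsigma(z-a)-8(z-a)^2 . \tag{10}$$
There are three cases.

- If $\eta\le\frac14$ and $|z-a|\le\frac14$, then $\|z\|=|z-k|\ge\eta+\varsigma(z-a)$.
- If $\eta\le\frac14$ and $|z-a|>\frac14$, the right side of (10) is negative.
- If $\eta>\frac14$, then $\|z\|\ge\eta-|z-a|\ge\eta-\frac18-2(z-a)^2$.

Substituting $2a(z-a)=(z^2-a^2)-(z-a)^2$ into (10) gives
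$$\|z\|\ge\frac\eta2+\varsigma\,\frac{z^2-a^2}{2a}-9(z-a)^2.$$
Apply this to $z=|\zeta_i|$ and sum. Since $\mathbb E\sum_i\zeta_i^2=T$,
$$\mathbb E\sum_i\|\zeta_i\|\ge\frac{\eta n_1}2-\frac{|T-\rho n_1|}{2a}-9Q_1. \tag{11}$$
On the other hand, $\|\cdot\|$ is subadditive and $\|\xi\|\le\big||\xi|-1\big|$. By Cauchy–Schwarz,
$$\mathbb E\sum_i\|\zeta_i\|\le\mathbb E\sum_l\big||\xi_l|-1\big|\le\sqrt{n_2Q_2}. \tag{12}$$
Divide (11) and (12) by $T$, use (9), and let $T\to\infty$. The result is $\frac{\eta(1-\epsilon_1)}{2\rho}\le C(\epsilon_1+\sqrt{\epsilon_2})$. Hence
$$\frac\eta\rho\le C\big(\epsilon_1+\sqrt{\epsilon_2}\big)\qquad\text{for every }\rho\ge1. \tag{13}$$

*Part (b).* Now $a\le\sqrt2$. We show that refinement codewords cost at least a constant each, on average.

Let $X_l$ be the sum of the increments that precede step $l$ within its block. Call step $l$ *outer* if $|X_l|\ge0.45$, and let $M$ be the number of outer steps. Exactly $N_2-N_1$ steps are not first in their block. For such a step, either it is outer, or the previous step is outer, or the previous increment has absolute value below $0.9$. Thus
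$$n_2-n_1\le2\,\mathbb E[M]+100\,Q_2. \tag{14}$$

Let $\Gamma(x)=(|x|-a)_+^2$. By convexity,
$$\Delta_l=\Gamma(X_l+\xi_l)-\Gamma(X_l)-\Gamma'(X_l)\xi_l\ge0 .$$
The sum $\sum_l\Gamma'(X_l)\xi_l$ is an Itô integral whose integrand is bounded by $4\sup_{t\le T}|W_t|$, so it has mean zero. Telescoping within each block gives
$$\mathbb E\sum_l\Delta_l=\mathbb E\sum_i\Gamma(\zeta_i)\le Q_1.$$

For an outer step put $y=\operatorname{sgn}(X_l)\,\xi_l$. Since $0.45+0.97>a$, we have $\Delta_l\ge(y-0.97)_+^2$. Moreover,
$$(y-0.97)_+^2+(|y|-1)^2\ge c\,(y+1)^2\qquad\text{for all }y\in\mathbb R.$$
Indeed, the left side equals $(y+1)^2$ for $y\le0$, and it is positive with quadratic growth for $y\ge0$. Given the past, $y$ has mean zero, so $(y+1)^2$ has conditional mean at least 1. It follows that $c\,\mathbb E[M]\le Q_1+Q_2$.

Combining this with (14) and (9) yields $1-\epsilon_2-1/\rho\le C(\epsilon_1+\epsilon_2)$. Since $\rho\le2$, this proves the converse in (b). ∎

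### C. Proof of Theorem 2: achievability

We use three codes. In each, all codewords are single bits and both decoders hold their last sample.

*Code I: the loss falls on the base layer.* Let $k=\lfloor a\rfloor$, and choose $\alpha\in[0,1]$ with
$$\frac\alpha{k^2}+\frac{1-\alpha}{(k+1)^2}=\frac1\rho.$$
Run the SOI encoder with threshold 1. Also run an SOI encoder with threshold $k$ until its first sample after time $\alpha T$, and with threshold $k+1$ afterwards. By Proposition 1, its bits are among those of the first encoder. Send them in the base stream and the remaining bits in the refinement stream.

Decoder 2 is optimal. Decoder 1 has rate $1/\rho$ and MSE $\frac16\big(\alpha k^2+(1-\alpha)(k+1)^2\big)$. This achieves
$$\epsilon_1=\frac{(\rho-k^2)((k+1)^2-\rho)}{\rho^2},\qquad\epsilon_2=0.$$
Here $\epsilon_1\le6\eta/\rho$ for all $\rho\ge1$, and $\epsilon_1\le3(\rho-1)$ for $\rho\le2$.

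*Code II: no refinement.* Send only the SOI stream with threshold $a$. This achieves $(0,\rho-1)$. Codes I and II prove achievability in (b).

*Code III: lattice steering.* For (a), it remains to achieve $(0,C\eta^2/\rho^2)$ when $\rho\ge2$. If $a<\frac52$ and $|a-2|>\frac1{12}$, then $\eta>\frac1{12}$ and Code II suffices. Assume therefore that
$$a\ge\tfrac52\qquad\text{or}\qquad|a-2|\le\tfrac1{12}. \tag{15}$$

The state $x$ of the code is the last sample minus the last base sample. Initially $x=0$. Write the distance to the nearer base threshold as
$$D=a-|x|=n+e,\qquad n\in\mathbb Z,\quad e\in(-\tfrac12,\tfrac12],$$
and set
$$\kappa=\min\Big\{1,\frac{144}{(D+10)^2}\Big\},\qquad r=1+\kappa e\in(\tfrac12,\tfrac32]. \tag{16}$$

The next sample is taken when $W$ has moved by $r$ *outward* or by $1/r$ *inward*. Outward means the direction of the sign of $x$, and upward if $x=0$. The encoder sends the sign of the move. If the new state is $\pm a$, the bit goes into the base stream and the state is reset to 0, which ends a *cycle*. Otherwise the bit goes into the refinement stream. Decoder 2 can compute every state, and hence every sample, from the bits.

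An outward step removes a fraction $\kappa$ of the misalignment $e$. The correction is gentle far from the base thresholds and complete next to them.

**Lemma 3.** Under (15), each cycle ends exactly when $W$ has first moved by $a$ from the last base sample. The mean number of steps in a cycle is $\rho$, and
$$\mathbb E\sum_{\text{steps of a cycle}}\Big(r-\frac1r\Big)^2\le C\,\frac{\eta^2}\rho .$$

*Proof.* Appendix C. ∎

By Lemma 3, the base stream is the SOI stream with threshold $a$, so $\epsilon_1=0$. Cycles are i.i.d., with mean duration $\rho$ and $\rho$ bits on average, so the total rate is exactly 1. By (3), the expected squared error accumulated by decoder 2 in one step is $\frac16\big(1+(r-1/r)^2\big)$. The renewal-reward theorem and Lemma 3 give $\epsilon_2\le C\eta^2/\rho^2$.

If $\epsilon_1+\sqrt{\epsilon_2}$ is at least a large enough multiple of $\eta/\rho$, then $(\epsilon_1,\epsilon_2)$ dominates one of the achievable pairs $(6\eta/\rho,0)$ and $(0,C\eta^2/\rho^2)$. This proves achievability in (a). ∎

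### D. Proof of Theorem 1

If $(0,0)$ is achievable, then (13) forces $\eta=0$. If $\rho=k^2$, Code I achieves $(0,0)$. ∎

## V. More than two layers

In an $\ell$-layer causal code there are $\ell$ streams, and decoder $j$ receives the first $j$ of them at total rate $R_j$.

**Corollary 1.** Let $0<R_1\le\dots\le R_\ell$. An $\ell$-layer causal code can attain MSE $\frac1{6R_j}$ at every decoder $j$ if and only if every ratio $R_{j+1}/R_j$ is the square of an integer.

*Proof.* Merging the first $j$ streams turns decoders $j$ and $j+1$ into those of a two-layer code, so necessity follows from Theorem 1.

For sufficiency, run the SOI encoders with thresholds $1/\sqrt{R_j}$. By Proposition 1, when one of them fires, all finer ones fire with the same bit. Send that bit once, in the stream of the smallest index whose encoder fires. Decoder $j$ then receives exactly the $j$th SOI stream. ∎

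## VI. Conclusion

A memoryless Gaussian source can be refined at any pair of rates. Under causal sampling with free timing, the Wiener process can be refined only at square rate ratios (Theorem 1). The reason is rigidity. Every nearly optimal code has innovations close to two fixed values (Theorem 3), and coarse innovations are sums of fine ones. At other ratios, the loss is governed by the distance from $\sqrt{R_2/R_1}$ to the integers, and Theorem 2 gives the tradeoff between the layers up to absolute constants. The exact boundary of the loss region at nonsquare ratios, and the best constant in Theorem 3, remain open.

## Appendix

We use two classical inequalities [18, Ch. 3]. For nonnegative functions on $\mathbb R$ vanishing at infinity, the Hardy–Littlewood inequality is $\int fg\le\int f^*g^*$, and the Riesz inequality is $\int f\,(g*k)\le\int f^*(g^**k^*)$. The first implies that $\langle\psi(\cdot-z),p\rangle\ge\langle\psi,p^*\rangle$ for every $z$, whenever $\psi\ge0$ is even and nondecreasing on $[0,\infty)$.

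### A. Proof of Lemma 1

(a) The case $t=0$ is trivial. For $t>0$, the layer-cake formula writes $p_t$ as a mixture, of total mass $S(t)$, of uniform laws on its superlevel sets. Replacing each superlevel set $A$, of measure $2r$, by $(-r,r)$ gives $p_t^*$.

Let $X$ be uniform on $(-r,r)$, and let $\Theta$ be the increasing map for which $\Theta(X)$ is uniform on $A$. For $x'>x$ we have $\Theta(x')-\Theta(x)\ge x'-x$. So $g(x)=\Theta(x)-m(t)-x$ is nondecreasing, and $\mathbb E[Xg(X)]\ge0$. Hence
$$\mathbb E\big[(\Theta(X)-m(t))^2\big]-\mathbb E[X^2]=\mathbb E[g(X)^2]+2\,\mathbb E[Xg(X)]\ge\mathbb E[g(X)^2].$$
Mixing over the levels gives a coupling of $p_t^*$ with the centered version of $p_t$ whose total squared displacement is at most $v(t)$. Thus $v(t)\ge0$, and the Lipschitz bound follows from Cauchy–Schwarz.

(b) This is a version of the comparison principle of parabolic symmetrization (cf. [19]), and we give a direct proof. Let $g_\delta$ be the $\mathcal N(0,\delta)$ density, and let $f(u)=\langle\chi,p_u^*\rangle$.

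Since $\{\tau>u+\delta\}\subset\{\tau>u\}\in\mathcal F_u$, we have $p_{u+\delta}\le p_u*g_\delta$. By the Riesz inequality, the mass of $p_u*g_\delta$ on any set of measure $2r$ is at most the mass of $p_u^**g_\delta$ on $(-r,r)$. This also holds trivially for $u=0$. Writing $\chi$ as a mixture of indicators of centered intervals, we obtain
$$f(u+\delta)-f(u)\le\langle\chi*g_\delta-\chi,\;p_u^*\rangle\le\tfrac\delta2\sup|\chi''|.$$
So $f$ is the sum of a linear function and a nonincreasing one, which implies $f(t)-f(s)\le\int_s^tf'(u)\,du$. For $u>0$ the measure $p_u^*$ has a density, and bounded convergence gives $f'(u)\le\langle\frac12\chi'',p_u^*\rangle$ wherever $f'$ exists. ∎

### B. Proof of Lemma 2

If $S(s_0)=0$ there is nothing to prove. Otherwise we condition on $\tau>s_0$. From time $s_0$ on, this divides $S,\Phi,v,w,q,\mu,L$ by $S(s_0)$ and leaves $m$ unchanged. We may thus assume $S(s_0)=1$ and $E=E(s,t)\le\lambda\le10^{-4}$. We take $\gamma=10^{-3}$, and fix $h$ and $\lambda$ at the end.

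Write $p_u^*$ as a mixture of uniform laws on intervals $(-r,r)$, with mixing measure $\nu_u$ of mass $S(u)\le1$. For odd $\psi$ we have $\langle\psi',p_u^*\rangle=\int\frac{\psi(r)}r\,\nu_u(dr)$. In particular,
$$\langle\tfrac12F'',p_u^*\rangle=-\tfrac13\int(1-r^2)_+\,\nu_u(dr). \tag{17}$$

We use the following form of Gronwall's inequality. Suppose that $f(u')-f(u)\ge\int_u^{u'}(\alpha-\kappa f)-\Lambda(u,u')$ for all $s_0\le u\le u'\le t$, where $\kappa>0$ and $\Lambda$ is nonnegative and additive. Applying the usual inequality to $f+\Lambda(s_0,\cdot)$ gives
$$f(u)\ge \mathrm e^{-\kappa(u-s_0)}f(s_0)+\frac\alpha\kappa\big(1-\mathrm e^{-\kappa(u-s_0)}\big)-\Lambda(s_0,u). \tag{18}$$

**Step 1: a fixed fraction of the mass survives.** Pointwise, $\frac12F''\ge-2F$. Apply (18) with $f=\Phi$, $\alpha=0$, $\kappa=2$ and $\Lambda=\mu$. Since $t-s_0\le2$, (5) gives
$$\Phi(u)\ge \mathrm e^{-4}\cdot\tfrac4{45}\big(1-\tfrac32\lambda\big)-\lambda\ge\gamma,\qquad S(u)\ge6\gamma,\qquad u\in[s_0,t]. \tag{19}$$

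**Step 2: the profile is not flat.** Let
$$Y(u)=\int(1-r^2)_+^2\,\nu_u(dr)=\big\langle30F-4(1-x^2)_+,\;p_u^*\big\rangle,$$
where the identity comes from $\psi(x)=x(1-x^2)_+^2$. We show that
$$Y(u)\ge\gamma/2,\qquad u\in[s,t]. \tag{20}$$

Put $\beta=\gamma/50$. Let $G(x)=1+\beta-x^2$ for $|x|\le1$, and $G(x)=(1+\beta-|x|)_+^2/\beta$ for $|x|>1$. Then $G\in\mathcal C$, and $\tilde Y(u)=\langle30F-4G,p_u^*\rangle$ satisfies $Y-4\beta\le\tilde Y\le Y$.

By the definition of $\mu$, by (17), and by Lemma 1(b) applied to $G$,
$$\tilde Y(u')-\tilde Y(u)\ge\int_u^{u'}\Big(4S-10\int(1-r^2)_+\,d\nu-\big(4+\tfrac4\beta\big)q\Big)-30\mu(u,u').$$
The inequality $10y\le2+\frac{25}2y^2$ gives $10\int(1-r^2)_+d\nu\le2S+\frac{25}2Y$. Using also (5), (19) and $Y\le\tilde Y+4\beta$, we get
$$\tilde Y(u')-\tilde Y(u)\ge\int_u^{u'}\Big(11\gamma-\tfrac{25}2\tilde Y\Big)-C\,L(u,u').$$

Now apply (18). If $s\le1$, then $s_0=0$ and $\tilde Y(s_0)=1-4\beta\ge\gamma$. If $s>1$, then $u-s_0\ge1$ for $u\ge s$, and $\tilde Y(s_0)\ge-\gamma$. In both cases $\tilde Y(u)\ge0.87\gamma-C\lambda$ on $[s,t]$. This proves (20) for small $\lambda$.

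By (17), (20) and $\mu\ge0$, we have $\Phi(t)\le\Phi(s)-\gamma(t-s)/6$. Since $\Phi(s)\le\frac16$, the first assertion of the lemma follows.

**Step 3: a rough bound on the motion of the mean.** Put $z=m(s)$ and $d(u)=m(u)-z$ for $u\in[s,t]$. Let $\delta\in(0,1)$, to be fixed later. Choose a smooth $\chi\in\mathcal C$ that equals 1 on $[-1+\delta,1-\delta]$ and has compact support in $(-1,1)$.

For a large enough constant $C_\delta$, the function $C_\delta F-\chi$ belongs to $\mathcal C$. Lemma 1(b) applied to it gives
$$S(u)\ge\langle\chi,p_u^*\rangle\ge\langle\chi,p_s^*\rangle-\tfrac h2\sup|\chi''|-C_\delta\lambda .$$
Since $p_s^*$ is symmetric and decreasing, $\langle\chi,p_s^*\rangle\ge(1-\delta)(S(s)-q(s))$. Therefore $S(s)-S(u)\le2\delta$, provided that $h$ and $\lambda$ are small in terms of $\delta$.

Because $\mathbb E[W_u-z;\tau>s]=0$, we have $S(u)d(u)=-\mathbb E[W_u-z;\,s<\tau\le u]$. Also,
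$$\mathbb E[(W_u-z)^2;\tau>s]\le S(s)\sigma^2(s)+h\le2,$$
since $S\sigma^2=w+S/3+\langle\frac12F'',p^*\rangle\le w+\frac13$. Cauchy–Schwarz and (19) give
$$|d(u)|\le\frac{\sqrt\delta}{3\gamma}. \tag{21}$$
We take $\delta$ small enough that $|d|\le1$.

**Step 4: little stopping occurs near $z$.** Write $\psi_z=\psi(\cdot-z)$. For bounded $\psi\in C^1$ with bounded Lipschitz derivative, Itô's formula gives
$$\mathbb E[\psi_z(W_\tau);\,s<\tau\le u]=\langle\psi_z,p_s\rangle-\langle\psi_z,p_u\rangle+\int_s^u\langle\tfrac12\psi_z'',p_{u'}\rangle\,du'. \tag{22}$$
Let $I(u)$ denote the left side for $\psi=F$. We bound the three terms on the right.

- The Hardy–Littlewood inequality gives $\langle F_z,p_s\rangle\le\Phi(s)$.
- The function $F(x)+x^2/3$ is nondecreasing in $|x|$, so $\langle F_z,p_u\rangle\ge\Phi(u)-\frac13\big(v(u)+d(u)^2\big)$.
- Since $\frac12F''\le x^2-\frac13$, the integrand is at most $S(\sigma^2-\frac13)+d^2$.

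By (4), $I(u)\le L(s,u)+\frac13(v(u)+d(u)^2)+\int_s^ud^2$. As $I(u)\le\frac16$ in any case, we may replace $v(u)$ by $\sqrt{v(u)}$. Using $E\le1$ and $|d|\le1$, we conclude that
$$I(u)\le\sqrt E+\sqrt{v(u)}+d(u)^2+\int_s^u|d|. \tag{23}$$

**Step 5: an odd test function locates the mean.** Let $\varphi(x)=x(1-x^2)_+^4$. It is odd and $C^3$, and $|\varphi|\le6F$. By Cauchy–Schwarz and (20),
$$\langle\varphi',p_u^*\rangle=\int(1-r^2)_+^4\,\nu_u(dr)\ge Y(u)^2\ge\gamma^2/4 .$$
Apply Lemma 1(a) to $\varphi(\cdot+d(u))$ and to $\varphi''(\cdot+d(u))$. Since $\varphi$ and $\varphi''$ are odd, Taylor's formula gives
$$\langle\varphi_z,p_u\rangle=d(u)\langle\varphi',p_u^*\rangle+O\big(d(u)^2+\sqrt{v(u)}\big),\qquad\langle\varphi_z'',p_u\rangle=O\big(|d(u)|+\sqrt{v(u)}\big).$$

Insert these into (22) with $\psi=\varphi$, whose left side is at most $6I(u)$ in absolute value. We have $d(s)=0$, $v(s)\le E$ and $\int_s^t\sqrt v\le\sqrt E$. Together with (23), this yields
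$$|d(u)|\le C_1\Big(d(u)^2+\sqrt{v(u)}+\sqrt E+\int_s^u|d|\Big),$$
where $C_1\ge1$ is an absolute constant that does not depend on $\delta$, $h$ or $\lambda$.

Now fix $\delta$ so that (21) gives $|d|\le\frac1{2C_1}$. Then fix $h\le\frac1{4C_1}$ and $\lambda$ small enough for Steps 2 and 3. The quadratic term is absorbed, leaving
$$|d(u)|\le2C_1\Big(\sqrt{v(u)}+\sqrt E+\int_s^t|d|\Big). \tag{24}$$
Integrating (24) over $[s,t]$ gives $\int_s^t|d|\le8C_1\sqrt E$. Taking $u=t$ in (24) and using $v(t)\le E$ gives $|d(t)|\le C\sqrt E$, which is the second assertion. ∎

### C. Proof of Lemma 3

By symmetry, consider a step from a state $x\ge0$ to $x'=x+\xi$, where $\xi\in\{r,-1/r\}$. By (3), $\xi$ has mean 0 and variance 1, and it equals $r$ with probability $1/(1+r^2)\ge\frac4{13}$. From (16),
$$a-x'\equiv\theta e\pmod 1,\qquad\theta=\begin{cases}1-\kappa,&\xi=r,\\1-\kappa/r,&\xi=-1/r.\end{cases} \tag{25}$$
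In both cases $|\theta|\le1$.

*The misalignment satisfies $|e|\le6\eta$.* This is trivial if $\eta>\frac1{12}$. If $\eta\le\frac1{12}$, we show by induction that $\|x\|\le2\eta$, which gives $|e|\le3\eta\le\frac14$.

Let $\bar a$ and $\bar x$ be the residues of $a$ and $x$ modulo 1 of least absolute value. By the induction hypothesis, $e=\bar a-\bar x$. By (25),
$$x'\equiv\bar a-\theta e=(1-\theta)\bar a+\theta\bar x\pmod1 .$$
If $\theta\ge0$, the right side has absolute value at most $2\eta$. If $\theta<0$, then $\theta\ge-\frac13$ because $r\ge\frac34$, and $|\bar a-\theta e|\le\eta+\eta$. This completes the induction.

*The code does not overshoot.* We show by induction that $D>\frac12$ until the cycle ends. If $n=1$, then $\kappa=1$ and $r=D$, so the outward threshold is exactly $a$. If $n\ge2$, an outward step leaves the distance $n-1+(1-\kappa)e>\frac12$.

An inward step leaves a distance of at least $\min\{D,a-1/r\}$. By (15), either $a\ge\frac52$ and $1/r<2$, or $a\ge\frac{23}{12}$ and $1/r\le\frac43$. So this distance also exceeds $\frac12$.

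Thus $W$, measured from the last base sample, stays in $(-a,a)$ until a step ends at $\pm a$. Up to the end of the cycle, the states form a bounded martingale with unit conditional variances. The number of steps therefore has mean at most $a^2$, so it is almost surely finite. The final state is $\pm a$, so the mean is exactly $a^2=\rho$.

*The cost of steering.* Put $y=D+10$. Since $|r-1/r|\le3\kappa|e|\le C|e|/y^2$, it suffices to prove
$$\mathbb E\sum_{\text{steps}}\frac{e^2}{y^4}\le C\,\frac{\eta^2}{a^2}. \tag{26}$$
For $a<4$, this follows from $|e|\le6\eta$ and the mean number of steps. For $a\ge4$, let $y_0=a/2+10$ and define
$$A(D)=\Big(\frac1{D+10}-\frac1{y_0}\Big)_+^2,\qquad V(x)=\big\|a-|x|\big\|^2A(a-|x|).$$
The function $A$ is nonincreasing and $C^1$, vanishes for $D\ge a/2$, and satisfies $A''(D)\le6/(D+10)^4$.

We have $V(x')=\|D-\xi\|^2A(D-\xi)$. This is clear if $x'\ge0$. If $x'<0$, both sides vanish because $x'>-2\ge-a/2$.

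Since $\xi\le\frac32$ and $y>10.5$, Taylor's formula gives
$$\mathbb E[A(D-\xi)]\le A(D)+\frac3{(y-3/2)^4}\le A(D)+\frac6{y^4}.$$
On an outward step, $\theta^2\le1-\kappa$ and $A(D-\xi)\ge A(D)$. Also $\kappa\ge100/y^2$. By (25), therefore,
$$\mathbb E[V(x')]-V(x)\le e^2\Big(\frac6{y^4}-\frac{400}{13}\cdot\frac{A(D)}{y^2}\Big).$$

If $y\le y_0/2$, then $A(D)\ge\frac1{4y^2}$, and the right side is at most $-e^2/y^4$. Otherwise $y>a/4$, and $e^2/y^4\le C\eta^2/a^4$. In both cases,
$$\frac{e^2}{y^4}\le V(x)-\mathbb E[V(x')]+C\,\frac{\eta^2}{a^4}.$$
Sum this over a cycle. The function $V$ is bounded and nonnegative, $V(0)=0$, and the mean number of steps is $a^2$. This gives (26). ∎
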